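# The Random Projection Itself Privately Learns Large-Margin Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to learn a large-margin halfspace privately is to project the examples to a random low-dimensional space, run a private optimizer there, and map the result back. We show that the optimizer does not have to be private. If the projection is Gaussian and secret, the exact solution of a smoothed support vector machine is already $(\varepsilon,\delta)$-differentially private on large-margin data, with sample complexity $\tilde O(1/\alpha\varepsilon\gamma^2)$. One noisy yes/no test extends the privacy guarantee to all data. The same method attains the optimal dimension-free rate, up to logarithms, for linear prediction with convex Lipschitz losses. We also prove that no deterministic, rotation-equivariant rule can take the place of the test.

## 1 Introduction

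A classifier trained on the records of individuals can disclose those records. *Differential privacy* (Dwork et al., 2006) prevents this by requiring that the distribution of the classifier barely change when one record is replaced. Every useful private learner is therefore randomized, and the randomness usually comes from noise injected into training.

Some learners are already randomized for other reasons. Suppose the examples lie in the unit ball of $\mathbb R^d$ and are separated by a halfspace with *margin* $\gamma$. A classical method multiplies the examples by a random matrix $G$ with about $1/\gamma^2$ rows, finds a separator $\hat v$ of the projected examples, and returns $G^\top\hat v$ (Arriaga and Vempala, 1999).

Nguyễn, Ullman, and Zakynthinou (2020) made this method private by computing $\hat v$ with noisy gradient descent or the exponential mechanism. They reach error $\alpha$ with $\tilde O(1/\alpha\varepsilon\gamma^2)$ examples in any dimension. Their privacy proofs condition on the matrix, so its randomness contributes nothing to privacy. They mention that random projections are automatically private in another setting (Blocki et al., 2012), but regard that fact as technically unrelated.

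The matrix, however, is not part of the output. This suggests a question:

> *If the private optimizer is replaced by an exact, non-private one, is the learner still private?*

There is reason for doubt. The matrix acts on each example separately, so it does not mix individuals. Moreover, $\hat v$ is fitted to $G$, so the final multiplication by $G^\top$ supplies no fresh randomness.

### 1.1 Results

We show that the answer is yes for a Gaussian matrix and a suitable smooth objective. Our first algorithm solves a smoothed $\nu$-SVM exactly on the projected data. Using no randomness other than $G$, it satisfies the privacy inequality between every large-margin data set and each of its neighbors. It becomes private on all inputs if it first runs a noisy test of the margin. Its sample complexity matches that of Nguyễn et al. up to logarithmic factors.

Our second algorithm needs no margin. For any convex Lipschitz loss of a linear predictor, it privately selects one scalar, the radius of the hypothesis ball, and then optimizes exactly. Its excess risk is $\tilde O(1/\sqrt{n\varepsilon})$, which is the optimal dimension-free rate for private algorithms (Arora et al., 2022). Table 1 summarizes these guarantees.

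| | Guarantee | Randomness besides $G$ | Private on |
|---|---|---|---|
| Nguyễn et al. | $1/\alpha\varepsilon\gamma^2$ samples | private optimizer | all inputs |
| Theorems 2 and 3(a) | $1/\alpha\varepsilon\gamma^2$ samples | none | large-margin inputs |
| Theorems 2 and 3(b) | $1/\alpha\varepsilon\gamma^2$ samples | one noisy test | all inputs |
| Theorems 4 and 5 | excess risk $1/\sqrt{n\varepsilon}$ | one noisy radius | all inputs |

*Table 1: Guarantees under $(\varepsilon,\delta)$-privacy, with logarithmic factors omitted.*

Both algorithms rest on one general result, Theorem 1. Minimize a smooth convex function over the image of the unit ball of $\mathbb R^m$ under $G^\top$, and let $\mu$ be the Lagrange multiplier of the ball constraint. If $\mu$ dominates the curvature of the function, then the minimizer is private with $\varepsilon\approx m/\mu$, regardless of $d$.

To prove this we compute the density of the minimizer exactly. The resulting likelihood ratio has two first-order terms, each of which can be too large by a factor of $\sqrt m$. We show that they cancel with high probability, using the fact that the density has total mass at most one for every linear perturbation of the objective.

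We also prove a lower bound (Theorem 6). A deterministic, rotation-equivariant rule for choosing $\hat v$ needs $\Omega(1/\delta)$ samples to be private on *all* inputs in all dimensions. Finally, our first algorithm stops being private if the Gaussian matrix is replaced by the sign matrix of Nguyễn et al.

Throughout, $G$ is secret and used once. We work with real arithmetic and exact minimizers.

### 1.2 Related Work

Projection followed by private optimization was developed further by Bassily et al. (2022), Arora et al. (2022), and Wang et al. (2025). In these works privacy comes from the optimizer. Bun et al. (2020) obtain a comparable bound for halfspaces by private boosting. We do not improve these rates. Our contribution is that the randomness of the projection suffices to attain them.

Blocki et al. (2012) showed that Gaussian combinations of the *examples* are private when the data matrix has no small singular value. Sheffet (2017) and Lev et al. (2025) apply this to least squares, and the latter also treat logistic regression through a quadratic surrogate. Those sketches are linear in the data and can be published. We project the *features*, and the projected data set is not private.

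The closest result is due to Hu et al. (2026). They prove that $G^\top Gf(S)$ is private when $f(S)$ is a unit vector, computed without access to $G$, whose direction is stable. Up to a scalar factor, this is our output for a *linear* objective. Their bound on $\varepsilon$ grows with $d$. They also show that privacy fails for matrix-valued $f$, where one $G$ multiplies several vectors. Theorem 1 has no dependence on $d$ and handles nonlinear objectives, for which the vector being multiplied itself depends on $G$.

We borrow several ideas. Obtaining a density by inverting optimality conditions is the method of objective perturbation (Chaudhuri et al., 2011; Jain and Thakurta, 2014), which adds an independent random linear term to the objective. Our change of variables is an instance of the Kac–Rice method (Azaïs and Wschebor, 2009). Our margin test follows propose-test-release (Dwork and Lei, 2009). Our first objective is the $\nu$-SVM of Schölkopf et al. (2000) with the hinge replaced by the logistic loss.

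## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathcal B^d$ for the unit ball of $\mathbb R^d$. All of $\alpha,\beta,\gamma,\varepsilon,\delta$ lie in $(0,1]$.

### 2.1 Learning Halfspaces

Examples are pairs $(x,y)\in\mathcal B^d\times\{\pm1\}$, and we write $z=yx$. A data set or distribution has *margin* $\gamma$ if some $w^*\in\mathcal B^d$ satisfies $\langle w^*,z\rangle\ge\gamma$ on its support. The error of $w$ on a distribution $D$ is $\mathrm{err}_D(w)=\Pr_D[\langle w,z\rangle\le0]$. It is unaffected by normalizing $w$.

An algorithm is an *$(\alpha,\beta,\gamma)$-learner* with sample complexity $n$ if, for every $D$ with margin $\gamma$, its output on $S\sim D^n$ has error at most $\alpha$ with probability at least $1-\beta$.

The next bound is Theorem 5.7 of Anthony and Bartlett (2009), combined with Sauer's lemma.

**Lemma 1.** *Fix a subspace of $\mathbb R^d$ of dimension at most $m$. Except with probability $4(2n+1)^me^{-\alpha n/16}$ over $S\sim D^n$, every $w$ in the subspace satisfies $\mathrm{err}_D(w)\le2\,\mathrm{err}_S(w)+\alpha/2$, where $\mathrm{err}_S$ is the empirical error.*

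### 2.2 Differential Privacy

Data sets $S,S'$ of size $n$ are *neighbors*, written $S\sim S'$, if they differ in at most one example.

**Definition 2.1** (Dwork et al., 2006). An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* (DP) if for all $S\sim S'$ and all measurable $O$,
$$\Pr[\mathcal A(S)\in O]\le e^{\varepsilon}\Pr[\mathcal A(S')\in O]+\delta .$$

A real statistic has *sensitivity* $s$ if it changes by at most $s$ between neighbors. Adding Laplace noise of scale $s/\varepsilon$ to it is $(\varepsilon,0)$-DP.

Given $N$ candidates with scores $q$ of sensitivity $s$, the *exponential mechanism* (McSherry and Talwar, 2007) samples one with probability proportional to $e^{\varepsilon q/2s}$. It is $(\varepsilon,0)$-DP. With probability at least $1-e^{-\lambda}$, the selected score is within $(2s/\varepsilon)(\ln N+\lambda)$ of the maximum.

### 2.3 Random Projections

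The matrix $G\in\mathbb R^{m\times d}$ has independent $\mathcal N(0,1)$ entries. For a unit vector $x$, standard tail bounds (Laurent and Massart, 2000) give
$$\Pr[\|Gx\|\ge\sqrt m+t]\le e^{-t^2/2},\qquad \Pr[\|Gx\|\le\sqrt m-2\sqrt\lambda]\le e^{-\lambda}.\tag{1}$$

**Lemma 2.** *Fix $w\in\mathbb R^d$, points $x_1,\dots,x_n\in\mathcal B^d$, and $\lambda\ge\ln(2n)$. With probability at least $1-3e^{-\lambda}$, there is $v\in\mathbb R^m$ with $\|v\|=\|w\|$ and*
$$|\langle G^\top v-\sqrt m\,w,\;x_i\rangle|\le4\sqrt\lambda\,\|w\|\quad\text{for all }i.$$

*Proof.* We may assume $\|w\|=1$. Take $v=Gw/\|Gw\|$. Since $G(I-ww^\top)$ is independent of $Gw$, we have $G^\top v=\|Gw\|w+\xi$ with $\xi$ standard Gaussian on $w^\perp$. By (1), $\|Gw\|$ is within $2\sqrt\lambda$ of $\sqrt m$ except with probability $2e^{-\lambda}$. Also, $\max_i|\langle\xi,x_i\rangle|\le2\sqrt\lambda$ except with probability $2ne^{-2\lambda}\le e^{-\lambda}$. ∎

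For a convex $C^2$ function $L:\mathbb R^d\to\mathbb R$, let $\mathsf{Solve}_m(L)$ denote the following procedure. Draw $G$, let $\hat v$ minimize $L(G^\top v)$ over $v\in\mathcal B^m$, and return $u=G^\top\hat v$. Ties are always broken by least norm.

Define the *multiplier* $\mu_L(u)=-\langle u,\nabla L(u)\rangle$. By first-order optimality, $\hat v$ minimizes the linear function $\langle G\nabla L(u),\cdot\rangle$ over $\mathcal B^m$. The output therefore satisfies
$$\mu_L(u)=\|G\nabla L(u)\|.\tag{2}$$

## 3 A Private Algorithm with an Exact Solver

In this section we set
$$\lambda=\ln\frac{60n}{\beta\delta}\ge4,\qquad m=\Big\lceil\frac{64\lambda^2}{\gamma^2}\Big\rceil,\qquad K=\Big\lceil\frac{400\sqrt{m\lambda}}{\varepsilon\gamma}\Big\rceil,$$
and assume $n>K$. Our objective is
$$L_S(w)=\min_{\rho\in\mathbb R}\Big\{\sum_{i=1}^n\ln\big(1+e^{\rho-\langle w,z_i\rangle}\big)-K\rho\Big\}.$$
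Note that $L_S(G^\top v)$ depends on the data only through the projected examples $Gz_i$.

The *soft margin* $\Gamma(S)$ is the maximum, over $w\in\mathcal B^d$, of the average of the $K$ smallest values $\langle w,z_i\rangle$. It is the value of a convex program and has sensitivity $2/K$. If $S$ has margin $\gamma$, then $\Gamma(S)\ge\gamma$.

> **Algorithm 1**
> 1. Draw $Z\sim\mathrm{Lap}(4/K\varepsilon)$. If $\Gamma(S)+Z<3\gamma/4$, return $0$.
> 2. Draw a standard Gaussian matrix $G\in\mathbb R^{m\times d}$.
> 3. Let $\hat v$ minimize $L_S(G^\top v)$ over $v\in\mathcal B^m$.
> 4. Return $\hat w=G^\top\hat v$.

The noise in step 1 satisfies
$$\Pr[|Z|\ge\gamma/4]=e^{-K\varepsilon\gamma/16}\le e^{-\lambda}.\tag{3}$$
Steps 2–4 are $\mathsf{Solve}_m(L_S)$. Their privacy will follow from a general theorem, which we prove in Section 5.

**Definition 3.1.** Let $L,L'$ be convex $C^2$ functions on $\mathbb R^d$. We call $L'$ *$N$-close* to $L$ if there are fixed vectors $x_1,\dots,x_N\in\mathcal B^d$ such that at every $u$:

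1. $\nabla L'(u)-\nabla L(u)=\sum_ic_ix_i$ for some coefficients with $\sum_i|c_i|\le2$;
2. $\nabla^2L(u)\preceq\nabla^2L'(u)+R$ for some $R\succeq0$ with $\operatorname{tr}R\le8$.

The coefficients and $R$ may depend on $u$.

**Theorem 1** (Privacy of the projection). *Take any $\lambda\ge4$, $m\ge2\lambda$, and $\varepsilon\in(0,1]$. Let $L'$ be $N$-close to $L$, and define*
$$\mathcal G=\Big\{u:\ \mu_L(u)\ge\frac{50m\sqrt\lambda}{\varepsilon}\ \text{ and }\ \mu_L(u)\ge\lambda\|\nabla^2L(u)\|\Big\}.$$
*Then for every measurable $O\subseteq\mathbb R^d$,*
$$\Pr[\mathsf{Solve}_m(L)\in O\cap\mathcal G]\le e^\varepsilon\Pr[\mathsf{Solve}_m(L')\in O]+(3N+1)e^{-\lambda}.$$

The next lemma, proved in Appendix A, shows that $L_S$ fits this setting.

**Lemma 3.** *The function $L_S$ is convex and smooth. At every $w$ we have $\|\nabla^2L_S(w)\|\le K$ and $\nabla L_S(w)=-\sum_ia_iz_i$, where $a_i\in(0,1)$ and $\sum_ia_i=K$. If $S'\sim S$, then $L_{S'}$ is $(n+1)$-close to $L_S$.*

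We now establish the accuracy and the privacy of Algorithm 1.

**Theorem 2** (Sample complexity). *Algorithm 1 is an $(\alpha,\beta,\gamma)$-learner whenever $\alpha n\ge\max\{4K,32m\lambda\}$. In particular, it has sample complexity*
$$n=\frac1{\alpha\varepsilon\gamma^2}\cdot\mathrm{polylog}\Big(\frac1\alpha,\frac1\beta,\frac1\delta,\frac1\varepsilon,\frac1\gamma\Big).$$

*Proof.* The sample has margin $\gamma$, so by (3) it passes the test except with probability $e^{-\lambda}$.

**Claim 2.1.** *With probability at least $1-3e^{-\lambda}$, the vector computed in steps 2–4 has $\mathrm{err}_S(\hat w)<K/n$.*

*Proof of Claim 2.1.* Apply Lemma 2 to $w^*$. It gives $v^*\in\mathcal B^m$ with $\langle G^\top v^*,z_i\rangle\ge\sqrt m\gamma-4\sqrt\lambda\ge6\lambda$ for all $i$. Taking $\rho=5\lambda$,
$$L_S(\hat w)\le L_S(G^\top v^*)\le ne^{-\lambda}-5K\lambda<0.$$
Suppose $K$ examples had $\langle\hat w,z_i\rangle\le0$. For every $\rho$, each would contribute at least $\rho$ to the sum defining $L_S(\hat w)$, and the other terms are positive. This would give $L_S(\hat w)\ge0$, a contradiction. ∎

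The vector $\hat w$ lies in the row space of $G$, which is independent of $S$. By Lemma 1, except with probability $4e^{m\lambda-\alpha n/16}\le4e^{-\lambda}$,
$$\mathrm{err}_D(\hat w)\le2K/n+\alpha/2\le\alpha.$$
The total failure probability is at most $8e^{-\lambda}\le\beta$. The stated sample complexity follows from $K=O(\lambda^{3/2}/\varepsilon\gamma^2)$ and $m\lambda=O(\lambda^3/\gamma^2)$. ∎

**Theorem 3** (Privacy guarantee).

*(a) If $\Gamma(S)\ge\gamma/2$ and $S'\sim S$, then for all measurable $O$,*
$$\Pr[\mathsf{Solve}_m(L_S)\in O]\le e^{\varepsilon/2}\Pr[\mathsf{Solve}_m(L_{S'})\in O]+\delta.$$
*In particular, this holds in both directions between a data set with margin $\gamma$ and any of its neighbors.*

*(b) Algorithm 1 is $(\varepsilon,\delta)$-DP.*

*Proof.* (a) Let $w$ attain $\Gamma(S)$. With probability at least $1-3e^{-\lambda}$, Lemma 2 provides a corresponding $v\in\mathcal B^m$. Let $u$ be the output, and let $a_i$ be the weights of Lemma 3 at $u$. The weights lie in $[0,1]$ and sum to $K$, so $\sum_ia_i\langle w,z_i\rangle\ge K\Gamma(S)$. By (2), and since $4\sqrt\lambda\le2\lambda\le\sqrt m\gamma/4$,
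$$\mu_{L_S}(u)=\Big\|\sum_ia_iGz_i\Big\|\ge\sum_ia_i\langle G^\top v,z_i\rangle\ge K\big(\sqrt m\,\Gamma(S)-4\sqrt\lambda\big)\ge\frac{K\sqrt m\,\gamma}{4}.$$
The right side is at least $100m\sqrt\lambda/\varepsilon$ by the choice of $K$. It is also at least $\lambda K\ge\lambda\|\nabla^2L_S(u)\|$ by the choice of $m$.

Thus $u$ lies in the set $\mathcal G$ of Theorem 1 for the parameter $\varepsilon/2$. That theorem, with $N=n+1$, gives the inequality with additive term $(3n+7)e^{-\lambda}\le\delta$. The last assertion holds because every neighbor of a data set with margin $\gamma$ has soft margin at least $\gamma-2/K\ge\gamma/2$.

(b) Let $t$ and $t'$ be the probabilities that $S$ and $S'$ pass the test. The test is $(\varepsilon/2,0)$-DP, so $t\le e^{\varepsilon/2}t'$ and $1-t\le e^{\varepsilon/2}(1-t')$. The output on $S$ lies in $O$ with probability
$$t\Pr[\mathsf{Solve}_m(L_S)\in O]+(1-t)\mathbf 1\{0\in O\}.$$
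If $\Gamma(S)\ge\gamma/2$, apply (a) to the first term. Otherwise, (3) bounds the first term by $e^{-\lambda}\le\delta$. In both cases we obtain the inequality of Definition 2.1. ∎

## 4 A Private Algorithm for Lipschitz Losses

We now allow arbitrary labels $y$, each with a convex $1$-Lipschitz loss $\ell_y:\mathbb R\to\mathbb R$. Subtracting constants, we assume $\ell_y(0)=0$. The risk of $w$ is $\mathcal R(w)=\mathbb E_D\,\ell_y(\langle w,x\rangle)$. We compete with the best predictor in $\mathcal B^d$, and other radii follow by scaling. As in earlier dimension-free results, the output may have any norm.

Set $\lambda=\ln(60n/\delta)$. We assume $n\varepsilon\ge60\lambda$, since otherwise returning $0$ already satisfies both theorems below. Define
$$m=\lfloor n\varepsilon/20\rfloor\ge2\lambda,\qquad r=\sqrt m+2\sqrt\lambda\le\sqrt{n\varepsilon},\qquad\tau=6\sqrt\lambda/r.$$
Let $\bar\ell_y$ be the convolution of $\ell_y$ with the $\mathcal N(0,\tau^2)$ density. This deterministic function is smooth, convex, and $1$-Lipschitz. It satisfies $\bar\ell_y''\le1/\tau$ and $\ell_y\le\bar\ell_y\le\ell_y+\tau$. Put
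$$\bar L_S(w)=\sum_i\bar\ell_{y_i}(\langle w,x_i\rangle),\qquad\Psi(b)=\min_{\|w\|\le b}\bar L_S(w),\qquad\mathrm{gap}(b)=\Psi(b)-\Psi(1)-3n\tau.$$
The algorithm looks for a radius at which the model slightly underfits. This forces the multiplier to be large.

> **Algorithm 2**
> 1. Set $q(0)=-\max\{\mathrm{gap}(0),0\}$ and $q(b)=-|\mathrm{gap}(b)|$ for $b>0$. Draw $b\in\{0,\frac1n,\dots,1\}$ with probability proportional to $e^{\varepsilon q(b)/16}$.
> 2. Draw a standard Gaussian matrix $G\in\mathbb R^{m\times d}$.
> 3. Let $\hat v$ minimize $\bar L_S(G^\top v)$ over $\|v\|\le b/r$.
> 4. Return $\hat w=G^\top\hat v$.

Call $b$ *good for $S$* if $\Psi(b)\le\Psi(1)+4n\tau$ and, when $b>0$, also $\Psi(b)\ge\Psi(1)+2n\tau$.

**Lemma 4.** *Step 1 is $(\varepsilon/2,0)$-DP and selects a good $b$ with probability at least $1-e^{-\lambda}$.*

*Proof.* Replacing an example changes $\bar L_S$ by a $2$-Lipschitz function, whose oscillation on $\mathcal B^d$ is at most $4$. Hence $q$ has sensitivity $4$, and step 1 is the exponential mechanism with parameter $\varepsilon/2$.

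The function $\Psi$ is $n$-Lipschitz and $\mathrm{gap}(1)<0$. So the first grid point with nonpositive gap has score at least $-1$. With probability at least $1-e^{-\lambda}$, the selected score is then at least $-1-32\lambda/\varepsilon$. This is at least $-n\tau$, because $n\tau\ge6\sqrt{n\varepsilon\lambda}/\varepsilon\ge46\lambda/\varepsilon$. Every $b$ with such a score is good. ∎

Let $w_b$ attain $\Psi(b)$. Apply Lemma 2 to $w_b$ and divide the resulting vector by $r$. The predictions then differ from those of $w_b$ by at most $(4\sqrt\lambda+2\sqrt\lambda)/r=\tau$. Thus, for each fixed $b\le1$, with probability at least $1-3e^{-\lambda}$,
$$\min_{\|v\|\le b/r}\bar L_S(G^\top v)\le\Psi(b)+n\tau.\tag{4}$$

**Theorem 4** (Excess risk). *For $S\sim D^n$, Algorithm 2 satisfies*
$$\mathbb E\,\mathcal R(\hat w)\le\min_{w\in\mathcal B^d}\mathcal R(w)+O\Big(\sqrt{\frac{\lambda}{n\varepsilon}}\Big).$$

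*Proof.* By Lemma 4 and (4), $\bar L_S(\hat w)\le\Psi(1)+5n\tau$ except with probability $4e^{-\lambda}\le1/n$. We always have $\bar L_S(\hat w)\le\bar L_S(0)\le\Psi(1)+n$. Moreover, $\mathbb E\,\Psi(1)/n\le\min_{\mathcal B^d}\mathcal R+\tau$. So the expected empirical risk of $\hat w$ is at most $\min_{\mathcal B^d}\mathcal R+6\tau+1/n$.

Now fix $G$ and consider the class $\{G^\top v:\|v\|\le1/r\}$. By symmetrization and contraction (Shalev-Shwartz and Ben-David, 2014, Chapter 26), the expected supremum of risk minus empirical risk over this class is at most $2(\mathbb E_x\|Gx\|^2)^{1/2}/(r\sqrt n)$. Its average over $G$ is at most $2/\sqrt n$. The theorem follows because $\tau=O(\sqrt{\lambda/n\varepsilon})$. ∎

**Theorem 5** (Privacy guarantee). *Algorithm 2 is $(\varepsilon,\delta)$-DP.*

*Proof.* Fix $S\sim S'$ and a radius $b$ that is good for $S$. If $b=0$, the output is $0$ on both data sets. Otherwise let $\theta=b/r$ and $L(u)=\bar L_S(\theta u)/\theta$, and define $L'$ from $S'$ in the same way. The output on $S$ is $\hat w=\theta u$, where $u=\mathsf{Solve}_m(L)$.

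Each example contributes to $\nabla L$ a multiple of $x_i$ with coefficient in $[-1,1]$. It contributes to $\nabla^2L$ a positive semidefinite matrix of trace at most $\theta/\tau\le1/(6\sqrt\lambda)$. Hence $L'$ is $2$-close to $L$, and $\lambda\|\nabla^2L\|\le n\sqrt\lambda$.

**Claim 5.1.** *With probability at least $1-4e^{-\lambda}$, we have $\mu_L(u)\ge6n\sqrt\lambda$.*

*Proof of Claim 5.1.* Let $h=\nabla\bar L_S(w_b)$. Optimality of $w_b$ gives $\langle h,w_b\rangle=-b\|h\|$. By (1), $\|Gh\|\le r\|h\|$ except with probability $e^{-\lambda}$. In that case $\langle h,\hat w\rangle\ge-b\|h\|$, so convexity gives
$$\bar L_S(\hat w)\ge\Psi(b)\ge\Psi(1)+2n\tau.$$
By (4), except with probability $3e^{-\lambda}$, some $v$ with $\|v\|\le1/r$ has $\bar L_S(G^\top v)\le\Psi(1)+n\tau$. Write $g=\nabla\bar L_S(\hat w)=\nabla L(u)$. Convexity and (2) now give
$$n\tau\le\langle g,\hat w-G^\top v\rangle\le-\theta\mu_L(u)+\|Gg\|/r\le\mu_L(u)/r.$$
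Since $r\tau=6\sqrt\lambda$, the claim follows. ∎

We have $6n\sqrt\lambda\ge100m\sqrt\lambda/\varepsilon$, so Theorem 1 applies with parameter $\varepsilon/2$. It yields
$$\Pr_S[\hat w\in O\mid b]\le e^{\varepsilon/2}\Pr_{S'}[\hat w\in O\mid b]+11e^{-\lambda}.$$
Multiply by $\Pr_S[b]$ and sum over the good $b$. By Lemma 4,
$$\Pr_S[\hat w\in O]\le e^\varepsilon\Pr_{S'}[\hat w\in O]+12e^{-\lambda},$$
and $12e^{-\lambda}\le\delta$. ∎

## 5 A Privacy Guarantee for the Projection

In this section we prove Theorem 1. Let $k=m-1$. For a positive semidefinite matrix $M$, let $E_j(M)$ be the coefficient of $t^j$ in $\det(I+tM)$, and define
$$F(\mu,M)=\sum_{j=0}^k\frac{k!}{(k-j)!}\,\mu^{k-j}E_j(M).$$
Let $P_g$ be the orthogonal projection onto $g^\perp$, and let $\phi$ be the standard Gaussian density on $\mathbb R^d$. For $\langle u,g\rangle<0$ and $H\succeq0$, define
$$p(u;g,H)=\frac{|\mathbb S^{m-1}|}{(2\pi)^{k/2}}\cdot\frac{\phi(u)}{\|g\|^{k}}\cdot F\big(-\langle u,g\rangle,\;P_gHP_g\big),$$
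where $|\mathbb S^{m-1}|$ is the area of the unit sphere. The next two lemmas are proved in Appendix B.

**Lemma 5** (Exact density). *For every convex $C^2$ function $L$, the law of $\mathsf{Solve}_m(L)$, restricted to $\{u:\mu_L(u)>0\}$, has density $p_L(u)=p(u;\nabla L(u),\nabla^2L(u))$.*

**Lemma 6.** *Let $\mu>0$ and $M,R,H\succeq0$.*

*(a) $F(\mu,M)\le F(\mu,M+R)\le e^{k\operatorname{tr}R/\mu}F(\mu,M)$.*

*(b) There is a positive definite matrix $Q=Q(\mu,H)$, with condition number at most $1+k\|H\|/\mu$, such that $F(\mu,P_gHP_g)=g^\top Qg/\|g\|^2$ for all $g\neq0$.*

*Proof of Theorem 1.* Write $g,H,\mu$ for the gradient, Hessian, and multiplier of $L$ at $u$. Probabilities refer to $u=\mathsf{Solve}_m(L)$. Set $\eta=\varepsilon/(50\sqrt\lambda)\le1/100$, so that $m/\mu\le\eta$ on $\mathcal G$. With $x_1,\dots,x_N$ as in Definition 3.1, let
$$\mathcal T=\big\{u\in\mathcal G:\ \mu\le2\sqrt m\,\|g\|\ \text{ and }\ |\langle u,x_i\rangle|\le2\sqrt m\text{ for all }i\big\}.$$

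**Claim 1.1.** $\Pr[u\in\mathcal G\setminus\mathcal T]\le(N+1)e^{-\lambda}$.

*Proof of Claim 1.1.* For any fixed $x\in\mathcal B^d$ we have $|\langle u,x\rangle|\le\|Gx\|$. By (1), this reaches $2\sqrt m$ with probability at most $e^{-m/2}\le e^{-\lambda}$. That handles the conditions on the $x_i$.

The same bound does not apply directly to $g$, which depends on $G$. Consider instead the deterministic set $W=\{u:\mu>2\sqrt m\|g\|\}$, and suppose it is nonempty. If $u\in W$ and $L(w)\le L(u)$, convexity gives $\langle g,w\rangle\le\langle g,u\rangle=-\mu$. Therefore $\|w\|>2\sqrt m$.

The sublevel sets $\{w:L(w)\le L(u)\}$ for $u\in W$ are convex and nested. Their union is thus a convex set that contains $W$ and avoids the ball of radius $2\sqrt m$. By separation, there is a *fixed* unit vector $x$ with $\langle u,x\rangle\ge2\sqrt m$ for all $u\in W$. Hence $\Pr[u\in W]\le e^{-\lambda}$. ∎

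Next we study how the density responds to a change of gradient. Fix $u\in\mathcal T$ and let $M=P_gHP_g$. The polynomial $t\mapsto F(t\mu,M)/F(\mu,M)$ has nonnegative coefficients summing to one. It is therefore the generating function of a distribution on $\{0,\dots,k\}$. Let $J=J(u)\in[0,k]$ be the mean of that distribution. By Jensen's inequality,
$$F(t\mu,M)\ge t^{J}F(\mu,M)\qquad\text{for all }t>0.\tag{5}$$
Define
$$\sigma(u)=-(m+1)\frac{g}{\|g\|^2}-J\,\frac u\mu,\qquad s_0=\frac{\sqrt\lambda}{8\eta}\ge2.$$

**Claim 1.2.** *Let $u\in\mathcal T$ and $\Delta=\sum_ic_ix_i$ with $\sum_i|c_i|\le s\le s_0$. Then $\mu':=-\langle u,g+\Delta\rangle\ge\mu/2$, and*
$$\ln\frac{p(u;g+\Delta,H)}{p(u;g,H)}\ge\langle\sigma(u),\Delta\rangle-8s^2\eta^2-\frac{12s\eta}{\sqrt\lambda}.$$

*Proof of Claim 1.2.* By the definition of $\mathcal T$,
$$\max\Big\{\frac{\|\Delta\|}{\|g\|},\ \frac{|\langle u,\Delta\rangle|}{\mu}\Big\}\le\frac{2s\sqrt m}{\mu}\le\frac{2s\eta}{\sqrt m}\le\frac12.\tag{6}$$
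In particular $\mu'\ge\mu/2$. Let $Q=Q(\mu',H)$ and write $\|w\|_Q^2=w^\top Qw$. By Lemma 6(b),
$$\frac{p(u;g+\Delta,H)}{p(u;g,H)}=\Big(\frac{\|g\|}{\|g+\Delta\|}\Big)^{m+1}\cdot\frac{F(\mu',M)}{F(\mu,M)}\cdot\frac{\|g+\Delta\|_Q^2}{\|g\|_Q^2}.$$

By $\ln(1+t)\le t$ and (6), the logarithm of the first factor is at least
$$-\frac{m+1}2\cdot\frac{2\langle g,\Delta\rangle+\|\Delta\|^2}{\|g\|^2}\ \ge\ -(m+1)\frac{\langle g,\Delta\rangle}{\|g\|^2}-4s^2\eta^2.$$

For $|t|\le1/2$ we have $\ln(1-t)\ge-t-t^2$. So by (5) and (6), the logarithm of the second factor is at least
$$J\ln\Big(1-\frac{\langle u,\Delta\rangle}\mu\Big)\ \ge\ -J\,\frac{\langle u,\Delta\rangle}{\mu}-4s^2\eta^2.$$

Finally, $\|H\|\le\mu/\lambda$, so the condition number of $Q$ is at most $1+2m/\lambda\le4m/\lambda$. By (6), $\|\Delta\|_Q/\|g\|_Q\le4s\eta/\sqrt\lambda\le1/2$. The logarithm of the third factor is therefore at least
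$$2\ln\big(1-4s\eta/\sqrt\lambda\big)\ge-12s\eta/\sqrt\lambda.$$
Adding the three bounds proves the claim. ∎

Each of the two terms of $\langle\sigma(u),x_i\rangle$ can have order $\eta\sqrt m$. We now show that their sum is usually much smaller.

**Claim 1.3.** *For each $i$,* $\Pr\big[u\in\mathcal T\text{ and }|\langle\sigma(u),x_i\rangle|>16\eta\sqrt\lambda\big]\le2e^{-\lambda}$.

*Proof of Claim 1.3.* The functions $L_\pm(u)=L(u)\pm s_0\langle x_i,u\rangle$ are convex and have the same Hessian as $L$. By Claim 1.2 their multipliers are positive on $\mathcal T$. Lemma 5 and Claim 1.2 with $s=s_0$ give
$$1\ \ge\ \int_{\mathcal T}p_{L_\pm}(u)\,du\ \ge\ e^{-\lambda/8-3/2}\int_{\mathcal T}p_L(u)\,e^{\pm s_0\langle\sigma(u),x_i\rangle}\,du.$$
The last integral is thus at most $e^{\lambda}$. For each sign, apply Markov's inequality at the threshold $2\lambda/s_0=16\eta\sqrt\lambda$. ∎

Let $\mathcal T_0$ be the set of $u\in\mathcal T$ with $|\langle\sigma(u),x_i\rangle|\le16\eta\sqrt\lambda$ for all $i$. By Claims 1.1 and 1.3,
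$$\Pr[u\in\mathcal G\setminus\mathcal T_0]\le(3N+1)e^{-\lambda}.$$

Fix $u\in\mathcal T_0$, and let $\Delta=\nabla L'(u)-g$ and $P=P_{g+\Delta}$. By Definition 3.1, Claim 1.2 applies with $s=2$. Also $PHP\preceq P\,\nabla^2L'(u)\,P+PRP$, where $\operatorname{tr}(PRP)\le8$. Lemma 6(a) gives
$$p_{L'}(u)\ge e^{-8k/\mu'}p(u;g+\Delta,H)\ge e^{-16\eta}\,p(u;g+\Delta,H).$$
Combining this with Claim 1.2 and using $\lambda\ge4$,
$$\ln\frac{p_L(u)}{p_{L'}(u)}\le32\eta\sqrt\lambda+32\eta^2+\frac{24\eta}{\sqrt\lambda}+16\eta\le(32+1+6+8)\,\eta\sqrt\lambda\le\varepsilon.$$
Integrating over $O\cap\mathcal T_0$ proves the theorem. ∎

## 6 A Sample Complexity Lower Bound for Deterministic Rules

Algorithm 1 uses one random number besides $G$ to be private on all inputs. We show that some such device is needed.

A *rule* is a Borel map $f:(\mathbb R^m\times\{\pm1\})^n\to\mathbb R^m$. In every dimension $d$ it defines an algorithm $\mathcal A_f(S)=G^\top f(GS)$, where matrices act on the feature vectors of a data set. The rule is *equivariant* if $f(UT)=Uf(T)$ for every data set $T$ and orthogonal matrix $U$. This class contains step 3 of Algorithm 1, SVMs, ridge-regularized logistic regression, and gradient descent from the origin. It allows hyperparameters to be tuned on inner products of the projected data, and it allows the rule to abstain by returning $0$.

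**Theorem 6.** *Let $f$ be equivariant. If $\mathcal A_f$ is an $(\varepsilon,\delta)$-DP $(\frac1{10},\frac1{10},\gamma)$-learner in every dimension, then $n\ge4/(5\delta)$.*

*Proof.* Let $S_i$ consist of $i$ copies of $(e_1,+1)$ followed by $n-i$ copies of $(e_1,-1)$. Write $t=\|Ge_1\|$ and $v=Ge_1/t$. The orthogonal map $2vv^\top-I$ fixes $GS_i$, so $f(GS_i)$ is a multiple of $v$. By equivariance, the coefficient is a function $c_i(t)$ of $t$ alone. Therefore
$$\mathcal A_f(S_i)=c_i(t)\cdot(t,\xi_2,\dots,\xi_d),$$
where the $\xi_j$ are independent standard Gaussians, independent of $t$.

Let $\mathbb P_i$ be the law of the infinite sequence $\omega=c_i(t)\cdot(t,\xi_2,\xi_3,\dots)$. Privacy in every dimension gives $\mathbb P_i(O)\le e^\varepsilon\mathbb P_{i-1}(O)+\delta$ for events that depend on finitely many coordinates. By the monotone class theorem, the same holds for all measurable events.

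When $c_i(t)\ne0$, the law of large numbers gives, almost surely,
$$\chi(\omega):=\lim_{d\to\infty}\frac{\omega_1}{\big(\frac1d\sum_{j\le d}\omega_j^2\big)^{1/2}}=\operatorname{sign}(c_i(t))\cdot t.$$
Let $O$ be the event that $\chi(\omega)$ is defined and positive and $c_{i-1}(\chi(\omega))\le0$. Then $\mathbb P_{i-1}(O)=0$, and hence
$$\Pr[c_i(t)>0\ge c_{i-1}(t)]=\mathbb P_i(O)\le\delta.$$
Summing over $i$ gives $\Pr[c_n(t)>0]\le\Pr[c_0(t)>0]+n\delta$. Accuracy on the point masses at $(e_1,+1)$ and $(e_1,-1)$ makes the first probability at least $9/10$ and the second at most $1/10$. ∎

Two examples show further limits of our results.

**Sign matrices fail.** Run $\mathsf{Solve}_m(L_S)$ with independent uniform $\pm1$ entries in $G$. Let $S$ consist of $n$ copies of $(e_1,+1)$. Then $L_S(w)=-Kw_1+\text{const}$, so the output always has first coordinate $\sqrt m$.

Now replace one example by $(e_2,+1)$. The first coordinate equals $\sqrt m$ only if $\hat v=Ge_1/\sqrt m$. The new example has positive weight in Lemma 3, so optimality then forces $Ge_2=\pm Ge_1$. This has probability $2^{1-m}$. The two outputs are almost perfectly distinguishable, although both data sets have margin $1/\sqrt2$.

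**The ratio $m/\mu$ is tight up to $O(\sqrt\lambda)$.** Take $L(u)=-nu_1$ and $L'(u)=-nu_1-u_2$, with $n\ge\sqrt m$. Under $L$, the multiplier is $n\|Ge_1\|\approx n\sqrt m$ and $\Pr[u_2>0]=1/2$.

Under $L'$, the coordinate $u_2$ is a positive multiple of $t+n\xi$. Here $t$ has the $\chi_m$ distribution and $\xi$ is an independent standard Gaussian. So $\Pr[u_2>0]=1/2+\Omega(\sqrt m/n)$. Any $(\varepsilon,\delta)$ guarantee for this pair therefore has $\varepsilon+\delta=\Omega(\sqrt m/n)$, which is of order $m/\mu$.

## A Proof of Lemma 3

The function $L_S$ is a partial minimum of a jointly convex function, so it is convex. Put $a_i=1/(1+e^{\langle w,z_i\rangle-\rho})$ and $h_i=a_i(1-a_i)$. Since $0<K<n$, the optimal $\rho$ is the unique solution of $\sum_ia_i=K$. By the implicit function theorem it is smooth in $w$, with gradient $\bar z=\sum_ih_iz_i/\sum_ih_i\in\mathcal B^d$. Differentiating,
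$$\nabla L_S=-\sum_ia_iz_i,\qquad\nabla^2L_S=\sum_ih_i(z_i-\bar z)(z_i-\bar z)^\top.$$
Because $\bar z$ is the weighted mean, every $c\in\mathbb R^d$ satisfies
$$\nabla^2L_S\preceq\sum_ih_i(z_i-c)(z_i-c)^\top.\tag{7}$$
Taking $c=0$ gives $\|\nabla^2L_S\|\le\sum_ih_i\le K$.

Now let $S'$ replace $z_n$ by $z_{n+1}$, and use primes for its quantities at the same $w$. Set $a_{n+1}=a'_n=0$ and $h_{n+1}=h'_n=0$. If $\rho\ge\rho'$, then $a_i\ge a'_i$ for all $i\le n$. Both weight vectors sum to $K$, so $\|a-a'\|_1=2a'_{n+1}\le2$. The case $\rho<\rho'$ is symmetric. This proves the first condition of Definition 3.1, with the vectors $z_1,\dots,z_{n+1}$.

The map $t\mapsto t(1-t)$ is $1$-Lipschitz on $[0,1]$, so $\|h-h'\|_1\le2$. Taking $c=\bar z'$ in (7),
$$\nabla^2L_S\preceq\nabla^2L_{S'}+\sum_i|h_i-h_i'|\,(z_i-\bar z')(z_i-\bar z')^\top.$$
The last matrix is positive semidefinite with trace at most $2\cdot4=8$. This proves the second condition. ∎

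## B Proofs for Section 5

### B.1 Proof of Lemma 5

Let $\Omega=\{u:\mu_L(u)>0\}$. For $u\in\Omega$, write $g\ne0$, $H$, and $\mu$ for the gradient, Hessian, and multiplier of $L$.

**Parametrizing the matrices.** Suppose the output $u=G^\top v$ lies in $\Omega$, where $v$ is the minimizer. By (2), $Gg\neq0$, so $v=-Gg/\|Gg\|$. Thus
$$\|v\|=1,\qquad G^\top v=u,\qquad Gg=-\mu v.\tag{8}$$
Conversely, suppose (8) holds for some $v$ and some $u\in\Omega$. For every $v'\in\mathcal B^m$ other than $v$, convexity gives
$$L(G^\top v')-L(u)\ge\langle Gg,v'-v\rangle=\mu(1-\langle v,v'\rangle)>0.$$
So $v$ is the unique minimizer and the output is $u$.

Locally on $\mathbb S^{m-1}\times\Omega$, choose $C^1$ matrices $U(v)\in\mathbb R^{m\times k}$ and $V(u)\in\mathbb R^{d\times(d-1)}$ whose columns are orthonormal bases of $v^\perp$ and $g^\perp$. The matrices satisfying (8) are exactly
$$G=vu^\top+UCV^\top,\qquad C\in\mathbb R^{k\times(d-1)}.\tag{9}$$
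There are $k+d+k(d-1)=md$ parameters. The map $(v,u,C)\mapsto G$ is injective because the minimizer is unique.

**The Jacobian.** Write a tangent vector as $(\dot v,\dot u,\dot C)$ with $\dot v=U\dot t$, so that $\dot t\in\mathbb R^k$ gives orthonormal coordinates on the tangent space of the sphere. Differentiating $U^\top v=0$ and $V^\top g=0$ gives $\dot U^\top v=-\dot t$ and $\dot V^\top g=-V^\top H\dot u$. Differentiating (9) then gives
$$\begin{aligned}
\dot G^\top v&=\dot u-VC^\top\dot t,\\
U^\top\dot G\,g/\|g\|&=-\big(CV^\top H\dot u+\mu\dot t\big)/\|g\|,\\
U^\top\dot GV&=\dot C+(\text{terms linear in }\dot u,\dot t).
\end{aligned}$$
The left sides together are orthonormal coordinates for $\dot G$. Hence the absolute Jacobian is
$$\|g\|^{-k}\left|\det\begin{pmatrix}I_d&-VC^\top\\CV^\top H&\mu I_k\end{pmatrix}\right|=\|g\|^{-k}\det(\mu I_k+CMC^\top),\qquad M=V^\top HV\succeq0.$$

**Integration.** Partition $\mathbb S^{m-1}\times\Omega$ into countably many Borel pieces, each inside a neighborhood where $U$ and $V$ are defined, and change variables on each piece. By (9), $\|G\|_F^2=\|u\|^2+\|C\|_F^2$. The Gaussian density of $G$ is therefore $(2\pi)^{-k/2}\phi(u)$ times the standard Gaussian density of $C$. Integrating out $C$, the joint density of $(v,u)$ is
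$$(2\pi)^{-k/2}\,\phi(u)\,\|g\|^{-k}\;\mathbb E_C\det(\mu I_k+CMC^\top).$$

To evaluate the expectation we may take $M$ diagonal. A $j\times j$ standard Gaussian matrix has expected squared determinant $j!$. So by Cauchy–Binet, each $j\times j$ principal minor of $CMC^\top$ has expectation $j!\,E_j(M)$. Expanding in principal minors,
$$\mathbb E_C\det(\mu I_k+CMC^\top)=\sum_{j=0}^k\binom kj\,j!\,\mu^{k-j}E_j(M)=F(\mu,M).$$
The matrices $M$ and $P_gHP_g$ have the same nonzero eigenvalues. Integrating over $v\in\mathbb S^{m-1}$ proves the lemma. ∎

### B.2 Proof of Lemma 6

(a) Work in an eigenbasis of $M$, and let $M_{-i}$ be $M$ with its $i$th eigenvalue replaced by zero. By the matrix determinant lemma, for any vector $y$,
$$\det(I+tM+tyy^\top)=\det(I+tM)+t\sum_iy_i^2\det(I+tM_{-i}).$$
Hence $0\le E_j(M+yy^\top)-E_j(M)\le\|y\|^2E_{j-1}(M)$ for $j\ge1$. Since $\frac{k!}{(k-j)!}\le k\cdot\frac{k!}{(k-j+1)!}$, this gives
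$$F(\mu,M)\le F(\mu,M+yy^\top)\le\Big(1+\frac{k\|y\|^2}\mu\Big)F(\mu,M).\tag{10}$$
Write $R$ as a sum of positive semidefinite rank-one matrices and apply (10) to each in turn.

(b) We may assume $\|g\|=1$. Computing the adjugate in an orthonormal basis containing $g$ shows that $\det(I+tP_gHP_g)=g^\top\operatorname{adj}(I+tH)\,g$. In an eigenbasis of $H$, the right side is $\sum_ig_i^2\det(I+tH_{-i})$. Comparing coefficients,
$$F(\mu,P_gHP_g)=\sum_ig_i^2\,F(\mu,H_{-i}).$$
Let $Q$ be diagonal in this basis, with entries $F(\mu,H_{-i})$. By (10), all of these lie between $F(\mu,H)/(1+k\|H\|/\mu)$ and $F(\mu,H)$. ∎
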